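\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\title{Limits on demographic inference based on the joint\\ frequency spectrum of finitely many linked sites}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample frequency spectrum treats segregating sites one at a time, and it does not determine the size history of a population. A natural remedy is to tabulate the joint patterns at $r$ completely linked sites. Here, we ask how large $r$ must be. For a piecewise-constant history the answer is two: pairs of sites distinguish it, up to scale, from every other history, however irregular. In general, no finite $r$ suffices. Take any history and add an arbitrarily small, smooth random perturbation. Almost surely, for every $r$, the result shares its $r$-site spectra with an infinite-dimensional family of other histories, exactly and for all sample sizes at once. We also obtain a minimax bound which does not decay with the amount of data. Behind a bottleneck of fixed, sufficient strength, and allowing a slight departure from the piecewise-constant model, the best estimator based on $r$-site spectra is essentially no better than one which ignores the data.
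\end{abstract}

\section{Introduction}

Much of what is known about past population sizes has been inferred from summaries of present-day genetic variation. The choice of summary limits what can be learned, and these limits matter in practice. For example, a severe ancient bottleneck in humans has been both inferred and disputed on the basis of the same summary \cite{hu,deng}.

The best understood summary is the \emph{sample frequency spectrum} (SFS). Myers, Fefferman and Patterson \cite{myers} showed that different size histories can have the same expected SFS at every sample size. Terhorst and Song \cite{ts} proved that, for piecewise-constant histories with a bottleneck, the minimax error of SFS-based estimation from $s$ independent sites is at least of order $1/\log s$. They closed by pointing to the correlation among linked sites as a source of information which their bound does not cover.

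Here, we ask how many linked sites must be examined together before these obstacles disappear. We consider the \emph{$r$-site spectrum}, the joint distribution of the carriers of the mutant alleles at $r$ segregating sites which share a genealogy. For $r=1$ this is the SFS. The spectra for all $r$ together determine the history, even in a sample of size two. One might therefore expect some small value of $r$ to be enough, especially when the sample size is unrestricted.

The answer has two parts. Two sites suffice when the true history is piecewise constant, even if nothing is assumed about the competing histories. Our main result is that this is exceptional. For a typical history, in a sense made precise below, no finite number of sites suffices: every sufficiently small change in the distant past can be cancelled exactly by a smooth change in the recent past. Behind a strong bottleneck, large changes can be cancelled as well. To our knowledge, these are the first results on whether the spectra of $r\ge2$ completely linked sites identify an unrestricted size history.

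Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:discuss} relates them to earlier work and describes their scope. The proofs are collected in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

A \emph{history} is a measurable function $\eta:[0,\infty)\to(0,\infty)$ which is bounded above and bounded away from zero. Histories that agree almost everywhere are identified. The genealogy of $n\ge2$ sampled chromosomes follows Kingman's coalescent \cite{kingman}, in which each pair of lineages merges at rate $1/\eta(t)$ at time $t$ in the past. As in \cite{myers}, we use the coalescent time scale:
\[
R(t)=\int_0^t\frac{\mathrm{d}t'}{\eta(t')},\qquad \nu(\tau)=\eta(R^{-1}(\tau)).
\]
Since $R^{-1}(\tau)=\int_0^\tau\nu$, the functions $\eta$ and $\nu$ determine each other, and we also call $\nu$ a history. One of them is smooth, or piecewise constant, exactly when the other is.

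For a nonempty proper subset $E$ of $\{1,\dots,n\}$, let $\ell_E$ be the length of the branch whose set of descendants is $E$, with $\ell_E=0$ if there is no such branch. Define
\[
\Xi_{n,p}(E_1,\dots,E_p)=\E[\ell_{E_1}\cdots\ell_{E_p}].
\]
The \emph{$p$-site spectrum} $\xi_{n,p}$ is $\Xi_{n,p}$ normalized to sum to one. In the limit of a low mutation rate, it is the distribution of the carrier sets at $p$ completely linked sites, given that all of them segregate. Multiplying $\nu$ by a constant rescales every branch and leaves each $\xi_{n,p}$ unchanged.

We write $\nu\sim_r\tilde\nu$ if the two histories have the same $\Xi_{n,p}$ for all $n\ge2$ and all $p\le r$. This is stronger than equality of the normalized spectra. In the infinite-sites model the $\Xi_{n,p}$ are, up to powers of the mutation rate, the factorial moments of the numbers of mutations with given carrier sets. Thus $\nu\sim_r\tilde\nu$ says that all moments of order at most $r$ of the complete data at a non-recombining locus agree, at every sample size and mutation rate.

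Let $a_k=\binom k2$. A \emph{word} of length $|w|=p$ is a sequence of integers $w=(k_1,\dots,k_p)$ with $k_1\ge\dots\ge k_p\ge2$. Put $a_w=a_{k_1}$ and $w^-=(k_2,\dots,k_p)$. For the empty word, put $a_\emptyset=0$ and $\psi_\emptyset\equiv1$. For nonempty $w$, define
\begin{equation}\label{eq:psi}
\psi_w(\sigma)=\int_\sigma^\infty e^{-a_w(\tau-\sigma)}\,\nu(\tau)\,\psi_{w^-}(\tau)\dd\tau,
\qquad c_w=\psi_w(0).
\end{equation}
For example, $c_k$ is the expected time to the first coalescence among $k$ lineages. The value $\psi_w(\sigma)$ depends only on the history on $[\sigma,\infty)$ and is at most $(\sup\nu)^{|w|}$. Moreover,
\begin{equation}\label{eq:ode}
\psi_w'=a_w\psi_w-\nu\,\psi_{w^-}\quad\text{almost everywhere.}
\end{equation}
Quantities belonging to a second history $\tilde\nu$ carry a tilde.

\section{Main Results}\label{sec:main}

\subsection{A linear reduction of the multi-site spectrum}

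The following lemma extends the familiar relation between the SFS and the first coalescence times \cite{polanski,bs}.

\begin{lemma}\label{lem:reduction}
For every $n$ and $p$, the arrays $\Xi_{n,p}$ and $(c_w:|w|=p,\ k_1\le n)$ are linear functions of each other, with coefficients that do not depend on the history. In particular, $\nu\sim_r\tilde\nu$ if and only if $c_w=\tilde c_w$ for all words of length at most $r$.
\end{lemma}

\subsection{Identifiability of piecewise-constant models from pairs of sites}

There is a nonzero bounded function $F$ with $\int_0^\infty e^{-a_k\tau}F(\tau)\dd\tau=0$ for all $k\ge2$ \cite{myers}. A small multiple of $F$ can be added to any history, so the SFS distinguishes no history from all others. A second site changes this.

\begin{theorem}\label{thm:pairs}
Let $\nu$ be piecewise constant with finitely many pieces, and let $\tilde\nu$ be any history. If $\xi_{n,1}=\tilde\xi_{n,1}$ and $\xi_{n,2}=\tilde\xi_{n,2}$ for all $n$, then $\tilde\nu$ is a constant multiple of $\nu$. If $\nu$ is constant, equality for $n=4$ is enough.
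\end{theorem}

\subsection{Non-identifiability from any finite number of sites}

Fix any window $[\alpha,\beta]$ with $0<\alpha<\beta$, and any integer $d\ge0$. Let $\cP_\gamma$ be the set of infinitely differentiable functions supported in $[\alpha,\beta]$ whose derivatives of orders $0,\dots,d$ are at most $\gamma$ in absolute value. To compare ancient histories we use
\[
\dist(\nu,\tilde\nu)=\int_0^\infty e^{-\tau/2}\,|\nu(\tau)-\tilde\nu(\tau)|\dd\tau .
\]
The following is the main result of the paper.

\begin{theorem}\label{thm:main}
For every $\gamma>0$ there is a random function $f\in\cP_\gamma$ with the following property. Let $\nu_0$ be any history with $\nu_0\ge3\gamma$ on $[\alpha,\beta]$, and put $\nu=\nu_0+f$. Almost surely, for every $r\ge1$ and $M_0<\infty$ there exists $\rho>0$ such that, whenever a history $\nu_1\le M_0$ equals $\nu$ on $[0,\beta]$ and satisfies $\dist(\nu,\nu_1)\le\rho$, we have
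\[
\nu_1+\phi\ \sim_r\ \nu\qquad\text{for some }\phi\in\cP_\gamma .
\]
\end{theorem}

The history $\nu_1+\phi$ equals $\nu$ on $[0,\alpha]$ and $\nu_1$ on $[\beta,\infty)$. Different choices of $\nu_1$ therefore give different histories, even up to scale, and all of them have the same $r$-site spectra. The function $f$ is an explicit series of bumps with independent random signs. Its law depends neither on $\nu_0$ nor on $r$, so non-identifiability is typical in the spirit of prevalence \cite{hsy}.

If the perturbation may be chosen to suit the history, then $\rho$ can be made uniform.

\begin{theorem}\label{thm:uniform}
For every $r\ge1$, $M_0<\infty$ and $\gamma>0$ there exists $\rho>0$ with the following property. Suppose that two histories $\nu_0,\nu_1\le M_0$ agree on $[0,\beta]$, are at least $3\gamma$ on $[\alpha,\beta]$, and satisfy $\dist(\nu_0,\nu_1)\le\rho$. Then $\nu_0+f_0\sim_r\nu_1+f_1$ for some $f_0,f_1\in\cP_{2\gamma}$.
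\end{theorem}

\subsection{Minimax error behind a bottleneck}

Let $\cF$ be a family of piecewise-constant histories $\eta\le M_0$, each with at most $K$ pieces, which share their first $I\ge2$ epochs. The first epoch has size $N_1$ and duration $t_1$. The $I$th is a bottleneck of size $\varepsilon$ and duration $\tau_B$. Suppose that $\cF$ has a pointwise smallest member $\eta_\ell$ and a pointwise largest member $\eta_u$. The families $\cF_{I,J}$ of \cite{ts} are of this kind.

As in \cite{ts}, error is measured by $\|\eta\|_{1,T}=\int_0^T|\eta(t)|\dd t$. For $\zeta>0$, let $\cF(\zeta)$ consist of the histories which equal $N_1$ near time zero and lie within $\|\cdot\|_{1,T}$-distance $\zeta$ of a member of $\cF$. Let $\hat\eta$ range over all estimators based on $s$ independent observations, each drawn from one of $\xi_{n,1},\dots,\xi_{n,r}$.

\begin{corollary}\label{cor:minimax}
There is a finite constant $\Theta=\Theta(r,\zeta,M_0,K,N_1,t_1)$ such that, if $\tau_B/\varepsilon\ge\Theta$, then for all $n$, $s$ and $T$,
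\[
\tfrac12\|\eta_u-\eta_\ell\|_{1,T}-\zeta
\ \le\ \inf_{\hat\eta}\sup_{\eta\in\cF(\zeta)}\E_\eta\|\hat\eta-\eta\|_{1,T}
\ \le\ \tfrac12\|\eta_u-\eta_\ell\|_{1,T}+\zeta .
\]
\end{corollary}

The upper bound comes from the estimator $(\eta_\ell+\eta_u)/2$, which uses no data. Hence no number of loci or individuals can reduce the worst-case error by more than $2\zeta$.

\section{Discussion}\label{sec:discuss}

We have shown that two linked sites identify every piecewise-constant history, while no fixed number identifies a typical one. The closest earlier result is that of Myers \emph{et al.}~\cite{myers}, which concerns $r=1$. In that case the data are linear in $\nu$, and non-identifiability follows from M\"untz's theorem because $\sum1/a_k<\infty$. This argument does not extend to $r\ge2$. The data are then polynomial in $\nu$, and they involve the exponents $a_k-a_l$, which include every positive integer. Theorem~\ref{thm:pairs} shows that the conclusion also changes, since some histories become identifiable.

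Bhaskar and Song \cite{bs} proved that the SFS identifies a history within classes of bounded complexity, such as piecewise-constant functions with a given number of pieces. In Theorem~\ref{thm:pairs} the competing history is unrestricted. The perturbation in Theorem~\ref{thm:main} oscillates infinitely often, so there is no conflict with their result. Ambiguity of the SFS at a fixed sample size is studied in \cite{baharian,rosen}. At fixed $n$ the $r$-site spectrum is finite-dimensional, so some ambiguity is automatic. The content of Theorem~\ref{thm:main} is that the ambiguity persists when all sample sizes are used together.

The two-site spectrum is known in closed form for a constant population \cite{fu,ferretti}, and the second moments on which it depends have been computed under variable size \cite{zivkovic}. Jenkins, Mueller and Song \cite{jms} expressed the spectrum of triallelic sites through the same moments, so our negative results apply to it too. They found numerically that triallelic sites are more sensitive to demography than diallelic ones, and a similar gain is reported for two-locus statistics in \cite{ragsdale}. Theorem~\ref{thm:pairs} gives an exact counterpart of these observations. Gutenkunst \cite{gutenkunst} recently suggested that limitations like those of the SFS are likely to hold for other summaries. Theorem~\ref{thm:main} confirms this for all moments of bounded order at a non-recombining locus.

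The $1/\log s$ bound of Terhorst and Song \cite{ts} is for $r=1$ and uses a bottleneck whose size shrinks as $s$ grows. In Corollary~\ref{cor:minimax}, $r$ is arbitrary, the bottleneck is fixed, and the error does not tend to zero. The price is that we pass to a small neighborhood of their family. Some enlargement is unavoidable, because a fixed finite family with distinct spectra can be estimated consistently. The limits established in \cite{kim,johndrow} are of a different kind. They apply to observed coalescence times, whose distribution does identify the history.

Our proof treats the population size as a control which steers the vector $(\psi_w)$ toward the present, and it borrows several ideas. Correcting finitely many modes and then waiting for the others to decay is the method of Lebeau and Robbiano \cite{lr}; see \cite{marbach} for a recent account. Linearizing around a specially chosen trajectory is Coron's return method \cite{coron}. Beauchard and Marbach \cite{bm} used quadratic terms to recover infinitely many lost directions in a parabolic equation with a scalar control. The use of noise to generate Lie brackets is familiar from probabilistic proofs of H\"ormander's theorem, and the determinant argument in Lemma~\ref{lem:good} is familiar from linear bandits \cite{abbasi}. The step specific to the coalescent is Lemma~\ref{lem:block}. Samples of size at most $k$ impose on the order of $k^r$ constraints, but each direction can be reached by interpolating at only $O(k)$ exponents. The cost of a correction is therefore $\exp(o(k^2))$ for every $r$, while the uncorrected modes decay at a rate of order $k^2$.

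Our constants are very large, and we do not claim that $\Theta$ is reached by any particular natural population. The message is qualitative: an inference about events behind a strong bottleneck can depend entirely on the exact form assumed for recent history, even when linked sites are used. We do not know the best value of $\Theta$, or whether pairs of sites identify exponential growth among all histories. Finally, our sites are completely linked. The results do not cover methods which use the decay of linkage with distance or the full likelihood of a locus.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Let $T_j$ be the length of time during which there are $j$ lineages, and let $\Pi_j$ be the ancestral partition during that time. The sequence $(\Pi_j)$ is independent of $(T_j)$, and its law does not depend on the history. Since $\ell_E=\sum_{j=2}^nT_j\mathbf 1\{E\in\Pi_j\}$, the array $\Xi_{n,p}$ is linear in the moments $m(j_1,\dots,j_p)=\E[T_{j_1}\cdots T_{j_p}]$.

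Conversely, let $E(j)=\{j,\dots,n\}$ for $2\le j\le n$. Then $E(j)\in\Pi_i$ forces $i\le j$, and with positive probability $E(j)\in\Pi_j$ for all $j$. So $\Xi_{n,p}(E(j_1),\dots,E(j_p))$ is a positive multiple of $m(j_1,\dots,j_p)$ plus a combination of moments with smaller index sum. This triangular system can be inverted.

Next, $T_j=\int_0^\infty\nu(\tau)\mathbf 1\{L(\tau)=j\}\dd\tau$, where $L$ is the pure death process with rates $a_j$ started from $n$. Its transition probability $P_{ij}(\tau)$ is a linear combination of the $e^{-a_k\tau}$ with $j\le k\le i$. The coefficient of $e^{-a_j\tau}$ is $\prod_{l=j+1}^ia_l/(a_l-a_j)>0$. For $j_1\ge\dots\ge j_p$, the Markov property shows that $m(j_1,\dots,j_p)$ is a positive integer multiple of
\[
\int_{0<\sigma_1<\dots<\sigma_p}\ \prod_{q=1}^p\nu(\sigma_q)\,P_{j_{q-1}j_q}(\sigma_q-\sigma_{q-1})\dd\sigma_1\cdots\mathrm{d}\sigma_p,
\]
where $j_0=n$ and $\sigma_0=0$. This is a combination of the $c_{(k_1,\dots,k_p)}$ with $j_{q-1}\ge k_q\ge j_q$, in which $c_{(j_1,\dots,j_p)}$ has a positive coefficient. This system is also triangular.
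\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Differentiate $e^{-a_k\sigma}\psi_l\psi_m$ using \eqref{eq:ode} and integrate over $[0,\infty)$. For every history and all $2\le l,m\le k$, this gives
\begin{equation}\label{eq:gram}
(a_k-a_l-a_m)\int_0^\infty e^{-a_k\sigma}\psi_l\psi_m\dd\sigma=c_lc_m-c_{(k,l)}-c_{(k,m)}.
\end{equation}
By Lemma~\ref{lem:reduction}, there are constants $\kappa_1,\kappa_2>0$ with $\tilde c_w=\kappa_{|w|}c_w$ for $|w|=1,2$. Since $a_4=2a_3$, equation \eqref{eq:gram} gives $c_3^2=2c_{(4,3)}$ for both histories, so $\kappa_2=\kappa_1^2$. After dividing $\tilde\nu$ by $\kappa_1$, we have $\tilde c_w=c_w$ for $|w|\le2$. We show that this forces $\tilde\nu=\nu$, by induction on the number of pieces.

Let $g_k=a_k\psi_k-a_{k-1}\psi_{k-1}$. If $k=3$ or $k\ge5$, the factor on the left of \eqref{eq:gram} is nonzero for all $l,m\in\{k-1,k\}$. Hence
\begin{equation}\label{eq:energy}
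\int_0^\infty e^{-a_k\sigma}\tilde g_k^2\dd\sigma=\int_0^\infty e^{-a_k\sigma}g_k^2\dd\sigma .
\end{equation}
Write $\partial$ for the distributional derivative. Since $(a_l-\partial)\tilde\psi_l=\tilde\nu$,
\begin{equation}\label{eq:deriv}
(a_k-\partial)(a_{k-1}-\partial)\,\tilde g_k=-(k-1)\,\partial\tilde\nu .
\end{equation}
If $\nu$ is constant, then $g_3=0$. So $\tilde g_3=0$, the history $\tilde\nu$ is constant by \eqref{eq:deriv}, and $\tilde\nu=\tilde c_2=c_2=\nu$. Only words with entries at most $4$ have been used, which proves the last assertion of the theorem.

Otherwise, let $[0,\tau_1)$ be the first piece, and let $M=\sup\nu$. Then $|g_k|\le M$ everywhere, and $|g_k(\sigma)|\le2Me^{-a_{k-1}(\tau_1-\sigma)}$ for $\sigma\le\tau_1$. For $k\ge5$ we have $2a_{k-1}\ge a_k$, so the right side of \eqref{eq:energy} is at most $(4\tau_1+1)M^2e^{-a_k\tau_1}$. For $0<h<\tau_1$, it follows that
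\[
\int_0^{\tau_1-h}\tilde g_k^2\dd\sigma\le(4\tau_1+1)M^2e^{-a_kh}.
\]
Pair \eqref{eq:deriv} with a test function supported in $(0,\tau_1-h)$. The left side is $O(k^4e^{-a_kh/2})$, so letting $k\to\infty$ shows that $\partial\tilde\nu=0$ there. Thus $\tilde\nu$ is constant on $(0,\tau_1)$. Its value is $\lim_ka_k\tilde c_k=\lim_ka_kc_k$, which is the value of $\nu$.

The two histories now agree on $[0,\tau_1]$, and $\tilde\psi_w(0)=\psi_w(0)$ for $|w|\le2$. By \eqref{eq:ode}, $\tilde\psi_w(\tau_1)=\psi_w(\tau_1)$ for these words. These numbers are the $c_w$ of the shifted histories $\tilde\nu(\tau_1+\cdot)$ and $\nu(\tau_1+\cdot)$, so the induction hypothesis applies.
\end{proof}

The proofs of Theorems~\ref{thm:main} and~\ref{thm:uniform} use a construction and four lemmas. We move toward the present through a sequence of stages which accumulate at $\alpha$. In each stage, the random bumps make it possible to nearly cancel the discrepancy between two histories on all words with entries up to a level $k$. The discrepancy on the remaining words then decays by itself.

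\medskip\noindent\textbf{The random perturbation.}
Fix a smooth function $b\ge0$, compactly supported in $(0,1)$, with $\int b=1$. Put
\[
k_j=(3/2)^j,\quad \sigma_j=\alpha+k_j^{-1/4},\quad
\delta_j=e^{-k_j^{1/8}},\quad y_j=e^{-k_j^{5/4}},\quad \theta_j=e^{-k_j^{3/2}}.
\]
Stage $j$ is the interval $[\sigma_{j+1},\sigma_j]$. On it we use the local time $t=\sigma_j-\sigma$, which runs toward the present. Its \emph{bumps} are
\[
b_{j,i}(t)=\delta_j^{-1}\,b(t/\delta_j-i+1),\qquad 1\le i\le k_j^{-2}/\delta_j .
\]
They have unit mass and consecutive disjoint supports in $[0,k_j^{-2}]$.

For each $q$, the sequence $y_j\delta_j^{-q-1}$ is summable. We can therefore choose $j_0$ so large that every series
\begin{equation}\label{eq:series}
\sum_{j\ge j_0}\sum_iz_{j,i}\,b_{j,i}(\sigma_j-\sigma),\qquad|z_{j,i}|\le y_j,
\end{equation}
belongs to $\cP_\gamma$. Since $1-(2/3)^{1/4}>0.09$, we may also require that
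\begin{equation}\label{eq:wait}
\sigma_j-\sigma_{j+1}-k_j^{-2}\ge0.09\,k_j^{-1/4}\qquad\text{for } j\ge j_0.
\end{equation}
Let $f$ be the series \eqref{eq:series} with $z_{j,i}=y_j\omega_{j,i}$, where the $\omega_{j,i}$ are independent uniform signs. Let $\nu=\nu_0+f$.

\medskip\noindent\textbf{A finite-dimensional system.}
Fix $r$, and fix $M\ge\max(1,\sup\nu_0+2\gamma)$. All histories below are bounded by $M$. We work in one stage and drop the index $j$. The letter $C$ denotes constants depending only on $r$ and $M$, and ``for large $k$'' refers to a threshold depending only on $r$ and $M$.

Let $W$ be the set of words of length at most $r$ with entries at most $k$, including the empty word. Then $|W|\le k^r$. Give $\mathbb R^W$ the Euclidean norm and the standard basis $(\be_w)$, and write $\be=\be_\emptyset$. Define $A\be_w=a_w\be_w$. For an integer $0\le\mu\le k^2/2$, define
\[
B_\mu\be_v=\begin{cases}\be_w&\text{if some $w\in W$ has $w^-=v$ and $a_w=a_v+\mu$,}\\0&\text{otherwise.}\end{cases}
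\]
Put $B=\sum_\mu B_\mu$. Then $\|A\|\le k^2/2$, $\|B_\mu\|\le1$, $\|B\|\le k$, and $[A,B_\mu]=\mu B_\mu$.

The \emph{state} of a history at $\sigma$ is $x=(\psi_w(\sigma))_{w\in W}$. If $u(t)$ is the history in local time, then \eqref{eq:ode} reads $\dot x=(-A+uB)x$. The propagator of this equation factors as $U(t)=e^{-tA}Q(t)$, where
\begin{equation}\label{eq:Q}
\dot Q=u(t)X(t)Q,\qquad Q(0)=\mathrm{Id},\qquad X(t)=e^{tA}Be^{-tA}=\sum_\mu e^{\mu t}B_\mu .
\end{equation}
For large $k$ and $t\le k^{-2}$, we have $\|U(t)^{\pm1}\|\le2$ and $\|X(t)\|\le2k$.

Write $[Y_1,\dots,Y_p]=[Y_1,[Y_2,\dots,Y_p]]$, with $[Y]=Y$. Let $\fg_p$ be the span of the brackets $[B_{\mu_1},\dots,B_{\mu_p}]$. Its elements increase word length by $p$, so $\fg_p=0$ for $p>r$. Also $[\fg_p,\fg_q]\subset\fg_{p+q}$. Thus $\fg=\bigoplus_p\fg_p$ is a nilpotent Lie algebra and $G=\exp\fg$ is a group. We write $\fg_{>p}=\bigoplus_{q>p}\fg_q$. By \eqref{eq:Q}, $Q(t)\in G$. The matrix $e^{-tA}$ normalizes $\fg$ and fixes $\be$. Hence $U(t)$ normalizes $\fg$ and preserves the orbit $G\be$.

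\begin{lemma}\label{lem:algebra}\
\begin{enumerate}
\item[(a)] Every $v\in\fg_p\be$ is a combination of the vectors $[B_{\mu_1},\dots,B_{\mu_p}]\be$ with coefficients whose absolute values sum to at most $k^C|v|$.
\item[(b)] If $z\in G\be$ and $|z-\be|=h$, then $z=e^{\Lambda_1}\cdots e^{\Lambda_r}\be$ with $\Lambda_p\in\fg_p$ and $\|\Lambda_p\|\le k^Ch(1+h)^C$.
\item[(c)] Every state has the form $S\be$ with $S\in G$ and $\|S^{\pm1}\|\le k^C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A word $(l_1,\dots,l_p)$ is determined by its increments $(a_{l_1}-a_{l_2},\dots,a_{l_{p-1}}-a_{l_p},a_{l_p})$. The vector $B_{\mu_1}\cdots B_{\mu_p}\be$ is either zero or the basis vector with increments $(\mu_1,\dots,\mu_p)$. Group the bracket vectors according to the multiset $\{\mu_1,\dots,\mu_p\}$. Different groups have disjoint supports. Each group consists of at most $p!$ integer vectors, on at most $p!$ coordinates, with entries bounded by $2^{p-1}$. The number of such configurations is bounded in terms of $r$, so within a group the claim holds with a constant in place of $k^C$. Now sum over the at most $k^r$ nonzero groups.

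(b) Suppose that $z-\be$ vanishes on words of length less than $p$. This holds initially for $p=1$. Write $z=\exp(Y_1+\dots+Y_r)\be$ with $Y_q\in\fg_q$. The length-$q$ component of $z$ is $Y_q\be$ plus terms ending in $Y_{q'}\be$ with $q'<q$. By induction, $Y_q\be=0$ for $q<p$, and the length-$p$ component of $z$ is $Y_p\be$. By (a), this component equals $\Lambda_p\be$ for some $\Lambda_p\in\fg_p$ with $\|\Lambda_p\|\le k^Ch$. The vector $z'=e^{-\Lambda_p}z$ lies in $G\be$, and $z'-\be$ vanishes on words of length at most $p$. Because the exponential series terminates, $|z'-\be|\le k^Ch(1+h)^C$. Repeat for $p=1,\dots,r$.

(c) By (b) and compactness, $G\be$ is closed. If the history is replaced by zero beyond a time $\tau$, then its state at $\tau$ is $\be$, so its states at more recent times lie in $G\be$. Letting $\tau\to\infty$ shows that every state lies in $G\be$. A state has norm at most $M^rk^{r/2}$, so (b) gives the bounds.
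\end{proof}

Put $D=2^r\lceil k\rceil$, and call a run of $rD$ consecutive bumps a \emph{block}. The next lemma says that a block has a fixed chance of giving control in any prescribed direction of the tangent space $\fg x$.

\begin{lemma}\label{lem:block}
Consider a block, and condition on all signs preceding it. Measure $t$ and $U(t)$ from the start of the block, number its bumps $b_1,\dots,b_{rD}$, and let $x$ be the state of $\nu$ at its start. Put
\[
Y_i=\int b_i(t)\,U(t)^{-1}BU(t)\dd t .
\]
Let $\lambda$ be a fixed linear functional whose restriction to $\fg x$ has norm at least $1/2$. For large $k$,
\[
\mathbb P\Big(\max_{i\le rD}|\lambda(Y_ix)|\ge y^r\Big)\ge2^{-r}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: choosing a bracket.} Write $x=S\be$ as in Lemma~\ref{lem:algebra}(c), so that $\fg x=S\fg\be$. Let $\lambda'=\lambda\circ S$, and let $m_q$ be the norm of $\lambda'$ on $\fg_q\be$. The spaces $\fg_q\be$ are mutually orthogonal, and $\max_qm_q\ge k^{-C}$. Put $H=\exp(k^{6/5})$ and choose $p\le r$ to maximize $H^pm_p$. Then
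\begin{equation}\label{eq:hier}
m_p\ge k^{-C}H^{-r},\qquad m_q\le m_p/H\quad\text{for }q>p .
\end{equation}
By Lemma~\ref{lem:algebra}(a), there are $\mu_1,\dots,\mu_p$ with
\begin{equation}\label{eq:bracket}
|\lambda'([B_{\mu_1},\dots,B_{\mu_p}]\be)|\ge k^{-C}m_p .
\end{equation}

\emph{Step 2: interpolation.} Define
\[
X_i=\int b_i(t)X(t)\dd t=\sum_\mu\hat b(\mu)\,e^{(i-1)\delta\mu}B_\mu,
\qquad\hat b(\mu)=\int b(t)e^{\delta\mu t}\dd t\ge1 .
\]
Let $Z$ be the set of integers in $[0,k^2/2]$ which equal some $\mu_q$ or have the form $a_l-\sum_{q\in J}\mu_q$, with $2\le l\le k$ and $J\subset\{1,\dots,p\}$. Then $|Z|\le p+2^p(k-1)\le D$. The nodes $e^{\delta\mu}$, $\mu\in Z$, lie in $[1,2]$ and are at least $\delta$ apart. Each Lagrange basis polynomial for these nodes therefore has degree less than $D$, and the absolute values of its coefficients sum to at most $(3/\delta)^D$.

Let $I_q=\{(q-1)D+1,\dots,qD\}$. Take the coefficients of the basis polynomial for the node $e^{\delta\mu_q}$, and divide them by $\hat b(\mu_q)e^{(q-1)D\delta\mu_q}\ge1$. This produces a combination
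\[
F_q=\sum_{i\in I_q}g_{q,i}X_i,\qquad\sum_{i\in I_q}|g_{q,i}|\le(3/\delta)^D\le e^{Ck^{9/8}},
\]
in which $B_{\mu_q}$ has coefficient one and every other $B_\mu$ with $\mu\in Z$ has coefficient zero.

We have no control over the coefficients with $\mu\notin Z$, but they do not matter. Suppose that $a_v=\sum_{q'\in J}\mu_{q'}$ for some $J\subset\{1,\dots,p\}$. Then $B_\mu\be_v\ne0$ implies $\mu=a_l-a_v$ for some $l$, so $\mu\in Z$. Hence $F_q\be_v=B_{\mu_q}\be_v$. Apply $F_1,\dots,F_p$ to $\be$ once each, in any order. At every step the current vector is either zero or such a vector $\be_v$. It follows that
\[
[F_1,\dots,F_p]\be=[B_{\mu_1},\dots,B_{\mu_p}]\be .
\]
By \eqref{eq:bracket} and multilinearity, there are indices $i_q\in I_q$ such that $\Omega=[X_{i_1},\dots,X_{i_p}]\in\fg_p$ satisfies
\begin{equation}\label{eq:Omega}
|\lambda'(\Omega\be)|\ge e^{-Ck^{9/8}}m_p .
\end{equation}
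Note that $\|\Omega\|\le k^C$, that $i_1<\dots<i_p$, and that these indices do not depend on the signs in the block.

\emph{Step 3: averaging over signs.} By \eqref{eq:Q}, for a fixed matrix $Y$ the derivative of $Q^{-1}YQ$ is $-u\,Q^{-1}[X,Y]Q$. Iterating this identity gives the finite expansion
\begin{equation}\label{eq:expand}
U(t)^{-1}BU(t)=\sum_{q=0}^{r-1}(-1)^q\int_{0<t_1<\dots<t_q<t}u(t_1)\cdots u(t_q)\,[X(t_1),\dots,X(t_q),X(t)]\dd t_1\cdots\mathrm{d}t_q .
\end{equation}
Freeze all signs in the block except $\omega_{i_1},\dots,\omega_{i_{p-1}}$. Then $u=u_1+y\sum_{q<p}\omega_{i_q}b_{i_q}$, where $u_1$ is fixed and $\int|u_1|\le1$ over the block. Let $\bar Y$ be the average of $\omega_{i_1}\cdots\omega_{i_{p-1}}Y_{i_p}$ over the $2^{p-1}$ choices of the free signs.

Expand the products of $u$ in \eqref{eq:expand}. A term survives the averaging only if it contains each of $b_{i_1},\dots,b_{i_{p-1}}$. So the terms with $q<p-1$ vanish. Since the supports of the bumps are disjoint and ordered, the term with $q=p-1$ contributes exactly $(-y)^{p-1}\Omega$. The surviving terms with $q\ge p$ lie in $\fg_{>p}$ and have norm at most $k^Cy^{p-1}$. Conjugation by $S$ preserves $\fg_{>p}$ and changes $\Omega$ by an element of $\fg_{>p}$. Therefore
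\[
S^{-1}\bar YS=(-y)^{p-1}(\Omega+\Omega'),\qquad\Omega'\in\fg_{>p},\quad\|\Omega'\|\le k^C .
\]
We have $\lambda(\bar Yx)=\lambda'(S^{-1}\bar YS\be)$. Using \eqref{eq:hier}, \eqref{eq:Omega} and $9/8<6/5<5/4$, we obtain for large $k$
\[
|\lambda(\bar Yx)|\ge y^{p-1}m_p\big(e^{-Ck^{9/8}}-k^C/H\big)\ge y^{r-1}H^{-r-1}\ge y^r .
\]
So, whatever the frozen signs are, at least one of the $2^{p-1}$ choices of the free signs gives $|\lambda(Y_{i_p}x)|\ge y^r$.
\end{proof}

From now on, measure $t$ and $U(t)$ from the start of the stage, and let $x$ be the state of $\nu$ at $\sigma_j$. Define
\[
v_i=\int b_i(t)\,U(t)^{-1}BU(t)\,x\dd t\ \in\ \fg x .
\]
Call the stage \emph{good} if every $v\in\fg x$ can be written as $\sum_iz_iv_i$ with $\sum_i|z_i|\le y^{-r-1}|v|$.

\begin{lemma}\label{lem:good}
For large $k$, the stage is good with probability at least $1-e^{-k}$.
\end{lemma}

\begin{proof}
Condition on the signs of the preceding stages, which determine $x$. For large $k$, the stage contains at least $L=\lceil k^{r+2}\rceil$ consecutive disjoint blocks. For $0\le h\le L$, define an operator on $\fg x$ by
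\[
\Gamma_h=\tfrac12y^{2r}\,\mathrm{Id}+\sum_{i\le hrD}v_iv_i^{\top}.
\]
It is determined by the signs in the first $h$ blocks. Let $\lambda_h$ be a unit eigenvector for its smallest eigenvalue. Call block $h+1$ a \emph{success} if it contains an index $i$ with $|\langle\lambda_h,v_i\rangle|\ge y^r$.

Let $U_h$ be the propagator across the first $h$ blocks. The state at the start of block $h+1$ is $U_hx$, and $\fg U_hx=U_h\fg x$. On this space, the functional $\langle\lambda_h,U_h^{-1}\,\cdot\,\rangle$ has norm at least $1/2$. In the notation of Lemma~\ref{lem:block} for that block, $v_{hrD+i}=U_h^{-1}Y_iU_hx$. Hence each block is a success with conditional probability at least $2^{-r}$. The number of successes stochastically dominates a binomial variable with parameters $L$ and $2^{-r}$. By Hoeffding's inequality, for large $k$ there are at least $2^{-r-1}L$ successes with probability at least $1-e^{-k}$. Assume that this happens.

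Suppose that the smallest eigenvalue of $\Gamma_L$ is less than $y^{2r}$. Then the same is true of every $\Gamma_h$. At a success we have $v_i^\top\Gamma_h^{-1}v_i\ge1$, and so
\[
\det\Gamma_{h+1}\ge\det(\Gamma_h+v_iv_i^\top)=(1+v_i^\top\Gamma_h^{-1}v_i)\det\Gamma_h\ge2\det\Gamma_h .
\]
On the other hand, $\|\Gamma_L\|\le k^C$ and $\dim\fg x\le k^r$, so
\[
\det\Gamma_L/\det\Gamma_0\le(k^Cy^{-2r})^{k^r}\le\exp(Ck^{r+5/4}).
\]
This allows at most $Ck^{r+5/4}$ successes, which is a contradiction for large $k$.

Therefore $\sum_{i\le LrD}v_iv_i^\top\ge\frac12y^{2r}\,\mathrm{Id}$ on $\fg x$. Every $v\in\fg x$ is then a combination of these $v_i$ whose coefficient vector has Euclidean norm at most $\sqrt2\,y^{-r}|v|$. Since $LrD\le k^C$, the stage is good.
\end{proof}

For a second history $\tilde\nu$, put $\Delta_w=\tilde\psi_w-\psi_w$ and
\[
\cE(\tilde\nu;\sigma)=\sup_{|w|\le r}|\Delta_w(\sigma)|.
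\]
Here the supremum is over all words of length at most $r$, with no bound on their entries.

\begin{lemma}\label{lem:correct}
Suppose that $k=k_j$ is large and stage $j$ is good. Let $\tilde\nu\le M$ be a history which equals $\nu$ on $[0,\sigma_j]$ and satisfies $\cE(\tilde\nu;\sigma_j)\le\theta_j$. Then there is a combination $\phi_j$ of the bumps of stage $j$, with coefficients at most $y_j$ in absolute value, such that $\cE(\tilde\nu+\phi_j;\sigma_{j+1})\le\theta_{j+1}$.
\end{lemma}

\begin{proof}
Let $x=S\be$ and $\tilde x$ be the two states at $\sigma_j$. By Lemma~\ref{lem:algebra}(c), the vector $S^{-1}\tilde x$ lies in $G\be$, within distance $k^C\theta$ of $\be$. Lemma~\ref{lem:algebra}(b) gives $S^{-1}\tilde x=\be+\sum_p\Lambda_p\be+O(k^C\theta^2)$. Thus
\[
\tilde x=x+v+O(k^C\theta^2),\qquad v\in\fg x,\quad|v|\le k^C\theta .
\]
Since the stage is good, we can write $-v=\sum_iz_iv_i$ with $\sum_i|z_i|\le k^Cy^{-r-1}\theta$. This is at most $y$ for large $k$, because $3/2>5/4$. Put $\phi_j=\sum_iz_ib_i$.

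The propagator of $\tilde\nu+\phi_j$ is $U(t)V(t)$, where $\dot V=\phi_jU^{-1}BUV$ and $V(0)=\mathrm{Id}$. Expanding $V$ to first order in $\phi_j$ gives
\[
V(k^{-2})\tilde x=\tilde x+\sum_iz_iv_i+O(k^Cy^{-2r-2}\theta^2)=x+O(k^Cy^{-2r-2}\theta^2).
\]
Let $\Delta_w$ now refer to $\tilde\nu+\phi_j$. At local time $k^{-2}$, and for large $k$, we have shown that
\[
|\Delta_w|\le\chi:=y^{-2r-3}\theta^2\qquad\text{for all }w\in W .
\]
Every other word of length at most $r$ has $|\Delta_w|\le M^r$ and $a_w\ge k^2/3$.

Restart the clock $t$ at this moment. The two histories agree for the rest of the stage, so
\[
\Delta_w(t)=e^{-a_wt}\Delta_w(0)+\int_0^te^{-a_w(t-t')}u(t')\Delta_{w^-}(t')\dd t',\qquad\Delta_\emptyset=0 .
\]
If $w\in W$ then $w^-\in W$, so induction on $|w|$ gives $|\Delta_w(t)|\le C\chi$ on $W$. A second induction, using $a_w\ge k^2/3$, gives $|\Delta_w(t)|\le C(\chi+e^{-k^2t/4})$ for the other words. By \eqref{eq:wait},
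\[
\cE(\tilde\nu+\phi_j;\sigma_{j+1})\le C\exp\!\big((2r+3)k^{5/4}-2k^{3/2}\big)+C\exp(-0.02\,k^{7/4}).
\]
Since $(3/2)^{3/2}<2$, for large $k$ this is at most $\exp(-(3k/2)^{3/2})=\theta_{j+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:good} and the Borel--Cantelli lemma, almost surely, for each $r$ all but finitely many stages are good. Fix such a realization, fix $r$ and $M_0$, and let $M=\max(1,M_0,\sup\nu_0)+2\gamma$. Choose $j_1\ge j_0$ so that every stage $j\ge j_1$ is good and has $k_j$ large enough for Lemma~\ref{lem:correct}.

For any history $\tilde\nu\le M$, equation \eqref{eq:psi} gives
\[
\Delta_w(\sigma)=\int_\sigma^\infty e^{-a_w(\tau-\sigma)}\big[(\tilde\nu-\nu)\tilde\psi_{w^-}+\nu\Delta_{w^-}\big](\tau)\dd\tau .
\]
As $a_w\ge1$, induction on $|w|$ shows that $\cE(\tilde\nu;\sigma)\le C_1e^{\sigma/2}\dist(\nu,\tilde\nu)$, where $C_1$ depends only on $r$ and $M$. Set
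\begin{equation}\label{eq:rho}
\rho=C_1^{-1}e^{-\beta/2}\,\theta_{j_1}.
\end{equation}

If $\nu_1$ is as in the theorem, then $\cE(\nu_1;\sigma_{j_1})\le\theta_{j_1}$. Apply Lemma~\ref{lem:correct} successively for $j=j_1,j_1+1,\dots$. This is possible because, after step $j$, the corrected history still equals $\nu$ on $[0,\sigma_{j+1}]$. The sum $\phi=\sum_{j\ge j_1}\phi_j$ has the form \eqref{eq:series}, so it belongs to $\cP_\gamma$.

The corrections $\phi_j,\phi_{j+1},\dots$ vanish on $[\sigma_j,\infty)$. Hence $\cE(\nu_1+\phi;\sigma_j)\le\theta_j$ for every $j\ge j_1$. Let $j\to\infty$. By continuity, the histories $\nu_1+\phi$ and $\nu$ have the same $\psi_w(\alpha)$ for all $|w|\le r$. They agree on $[0,\alpha]$, so by \eqref{eq:ode} they have the same $c_w$. Lemma~\ref{lem:reduction} gives $\nu_1+\phi\sim_r\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $M=\max(1,M_0)+2\gamma$. Increase $j_0$ until Lemmas~\ref{lem:good} and~\ref{lem:correct} apply to all $j\ge j_0$ and $\sum_{j\ge j_0}e^{-k_j}<1$. This choice does not depend on $\nu_0$ or $\nu_1$. For each $\nu_0$, some realization of $f$ makes every stage good for $\nu=\nu_0+f$. Define $\rho$ by \eqref{eq:rho} with $j_1=j_0$. Since $\dist(\nu,\nu_1+f)=\dist(\nu_0,\nu_1)$, the preceding argument gives $\phi\in\cP_\gamma$ with $\nu_1+f+\phi\sim_r\nu_0+f$. Take $f_0=f$ and $f_1=f+\phi$.
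\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Every member of $\cF$ lies within $\frac12\|\eta_u-\eta_\ell\|_{1,T}$ of $(\eta_\ell+\eta_u)/2$. This gives the upper bound.

For the lower bound, take $\beta=t_1/N_1$ and $\alpha=\beta/2$, so that the window lies in the first epoch. Let $\eta\in\cF$, and add a function $g\in\cP_{2\gamma}$ to the corresponding $\nu$. Put $h=\int g$, so that $|h|\le\gamma\beta$. In real time, the new history $\tilde\eta$ equals $N_1$ near zero, is within $2\gamma$ of $N_1$ on $[0,t_1+h]$, and equals $\eta(t-h)$ afterwards. Therefore
\[
\|\tilde\eta-\eta\|_{1,T}\le2\gamma(t_1+\gamma\beta)+KM_0\gamma\beta .
\]
Choose $\gamma\le N_1/3$ so that the right side is at most $\zeta$, and take $\rho$ from Theorem~\ref{thm:uniform}.

In coalescent time, $\eta_\ell$ and $\eta_u$ correspond to histories $\nu_\ell$ and $\nu_u$ which agree on $[0,\beta+\tau_B/\varepsilon]$. Thus $\dist(\nu_\ell,\nu_u)\le2M_0e^{-\tau_B/(2\varepsilon)}$. This is at most $\rho$ when $\tau_B/\varepsilon\ge\Theta:=2\log(2M_0/\rho)$. Theorem~\ref{thm:uniform} then provides $\tilde\eta_\ell,\tilde\eta_u\in\cF(\zeta)$, within $\zeta$ of $\eta_\ell$ and $\eta_u$ respectively, under which the observations have the same distribution for all $n$ and $s$. By the triangle inequality, the risks of any estimator at these two histories sum to at least
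\[
\|\tilde\eta_u-\tilde\eta_\ell\|_{1,T}\ge\|\eta_u-\eta_\ell\|_{1,T}-2\zeta .
\]
The larger of the two risks is at least half of this.
\end{proof}

\end{document}
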